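\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bK}{\mathbf{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{The exact threshold for impulsive synchronization\\
with periodic, agent-dependent gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical controllable single-input linear agents of order $n\geq2$ are
coupled through impulses of strength $\mu$ and period $T$, over a fixed graph
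with a spanning tree. The feedback gains are normalized as in deadbeat
coupling, but may depend on the agent and on the impulse. It is shown that
synchronizing gains exist if and only if $\mu\bar\lambda>T\tr A$. Here $A$ is
the agent matrix and, for a strongly connected graph, $\bar\lambda$ is the
\emph{mean} of the nonzero Laplacian eigenvalues. The gains are designed for
the given graph and can be taken periodic. On undirected graphs they can also
be taken arbitrarily close to one another, and within a bound that does not
involve the number of agents. For the constant deadbeat gain, the best
condition in terms of the second Laplacian eigenvalue is found as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

Take $q$ identical LC tanks, each made active by a negative conductance $-g$,
and arrange them in a chain. Neighbors are joined by a resistor and a switch
that closes briefly every $T$ seconds. Let $x_i=[v_i\ \ \imath_i]^\top$ hold
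the capacitor voltage and the inductor current of the $i$th tank. In the limit
of short pulses,
\begin{align*}
\dot x_i&=\begin{bmatrix}g&-1\\1&0\end{bmatrix}x_i
 +\begin{bmatrix}1\\0\end{bmatrix}u_i=:Ax_i+Bu_i,\\
u_i&=\mu\sum_{k=1}^\infty\delta(t-kT)\sum_{|j-i|=1}
 \Big((v_j-v_i)+h_i[k](\imath_j-\imath_i)\Big),
\end{align*}
where $\mu$ is the pulse width divided by the resistance. The coefficients
$h_i[k]$ describe controlled sources that the designer may add. The tanks
expand phase volume, the resistors contract it, and the sources do neither.

If all tanks use the same coefficient, the chain splits into independent modes.
In one period the phase area of the slowest disagreement mode is multiplied by
$e^{gT-\mu\lambda_2}$, where $\lambda_2=2-2\cos(\pi/q)<\pi^2/q^2$.
Synchronization then requires $\mu>gTq^2/\pi^2$. Yet the volume of all
disagreement modes together is multiplied by $e^{(q-1)(gT-2\mu)}$, and so
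shrinks as soon as
\[
\mu>gT/2 .
\]
We will show that, for almost every $T$, this last condition is enough, however
long the chain. The coefficients $h_i[k]$ can be periodic in $k$, bounded
independently of $q$, and as close to one another as we please. A long chain
thus needs no stronger resistive coupling than a single pair. Our purpose is to
prove this for general agents and graphs.

Impulsive synchronization goes back at least to Yang and Chua \cite{yang97}.
The linear model used here is due to Tuna \cite{tuna23}. He gives every agent
the same deadbeat gain $K$, which satisfies $KB=1$, and proves synchronization
when
\begin{equation}\label{eqn:tuna}
\mu\,{\rm Re}(\lambda_2)>\vartheta_0:=
\ln\Big(\|BKe^{AT}\|\sum_{k=0}^{n-1}\|(I-BK)e^{AT}\|^k\Big).
\end{equation}
Here $\lambda_2$ is a nonzero Laplacian eigenvalue of least real part. The
Riccati designs for discrete-time networks in \cite{li11,you11}, applied to his
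sampled model, give another constant common gain with $KB=1$. It lowers the
right-hand side to $T$ times the sum of the real parts of the unstable
eigenvalues of $A$, which is the best condition we know of. Both conditions
deteriorate as $\lambda_2\to0$, an effect studied for high-order consensus in
\cite{tegling23}. One remedy is to redesign the graph, either once
\cite{nishikawa06} or as a function of time \cite{zhang21}. We leave the graph
as it is. Time-varying feedback is known to remove obstructions in
decentralized and memoryless control \cite{anderson81,aeyels92}, and a trace
condition governs stabilization by vibration or noise
\cite{meerkov80,arnold83}. Closest to our method is the work of Bochi and
Morris \cite{bochi15}, who use an argument of \cite{bochi05} to lower the least
growth rate of matrix products by small perturbations. Their perturbations are
arbitrary matrices, whereas ours must come from the agents' own gains.

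We keep the model of \cite{tuna23} and the normalization $KB=1$, and let the
gain depend on the agent and on the impulse. For agents of order $n\geq2$, our
main result (Theorem~\ref{thm:main}) replaces \eqref{eqn:tuna} by a condition
that is necessary and sufficient for each individual graph. It also gives the
supremum of the achievable convergence rates and, when the Laplacian spectrum
is real, an explicit bound on the gains. The price is that the gains depend on
the graph and that we have no estimate of their period. Some dependence on the
agent cannot be avoided in general (Remark~\ref{rem:common}). For the deadbeat
gain itself, we find the best constant that can replace $\vartheta_0$ in
\eqref{eqn:tuna} (Theorem~\ref{thm:deadbeat}).

\section{Problem statement}

The network consists of the agents
\begin{equation}\label{eqn:net}
\dot x_i=Ax_i+\mu\sum_{k=1}^\infty\delta(t-kT)BK_i[k]z_i,\qquad
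z_i=\sum_{j=1}^q\gamma_{ij}(x_j-x_i),
\end{equation}
for $i=1,\ldots,q$. Here $q\geq2$, $A\in\Real^{n\times n}$,
$B\in\Real^{n\times1}$, $K_i[k]\in\Real^{1\times n}$, $\mu,T>0$,
$\gamma_{ij}\geq0$, and $\gamma_{ii}=0$. As in \cite{tuna23}, an impulse is a
limit of short pulses, so that $\dot y=\delta(t-\tau)Ry$ means
$y(\tau^+)=e^Ry(\tau^-)$. The Laplacian $\Gamma$ has off-diagonal entries
$-\gamma_{ij}$ and zero row sums. We write $F=e^{AT}$ and $p(s)=\det(sI-F)$.

\medskip\noindent{\bf Standing assumptions.} The graph has a spanning tree, so
the eigenvalues of $\Gamma$ can be ordered as
$0=\lambda_1<{\rm Re}(\lambda_2)\leq\cdots\leq{\rm Re}(\lambda_q)$. The pair
$(F,B)$ is controllable, so $\C=[B\ \ FB\ \cdots\ F^{n-1}B]$ is invertible.
These are the assumptions of \cite{tuna23}. We also take $n\geq2$, since for
$n=1$ the equation $KB=1$ leaves nothing to design.

\medskip
A gain $K$ is \emph{normalized} if $KB=1$. This fixes the scale of $\mu$. A
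\emph{schedule} is a choice of normalized gains $K_i[k]$ for all $i$ and $k$.
It is \emph{periodic} if $K_i[k+N]=K_i[k]$ for some $N\geq1$ and all $i,k$.
The deadbeat gain $K_{\rm db}=e_n^\top\C^{-1}F^{n-1}$, for which
$(I-BK_{\rm db})F$ is nilpotent, gives a constant schedule. We ask for which
$\mu$ some schedule synchronizes the network.

The answer depends on the graph through one number. Order the agents so that
$\Gamma$ is block lower triangular, with one diagonal block $\Gamma_a$,
$a=1,\ldots,m$, for each strongly connected component. The block $\Gamma_1$ has
zero row sums. Since zero is a simple eigenvalue of $\Gamma$, this block has
corank one and the other blocks are invertible. Define
\begin{equation}\label{eqn:mean}
\bar\lambda=\min_{a:\ \Gamma_a\neq0}\ \frac{\tr\Gamma_a}{\rank\Gamma_a}.
\end{equation}
Each ratio is the mean of the nonzero eigenvalues of its block, so
$\bar\lambda\geq{\rm Re}(\lambda_2)$. For a strongly connected graph,
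$\bar\lambda=(q-1)^{-1}\sum_{i,j}\gamma_{ij}$. If all weights are $0$ or $1$,
then $\bar\lambda\geq1$ whatever the size of the graph.

The next section prepares five lemmas. The first computes the change of volume
in one period. The other four show how this change can be spread evenly over
all directions.

\section{Preliminaries}

Stack the signals $z_i$ into $z=-[\Gamma\otimes I]x$. The kernel of $\Gamma$ is
spanned by the vector of ones, so $\|z\|$ and $\max_{i,j}\|x_i-x_j\|$ are within
constant factors of each other. The vector $z$ ranges over
\[
\cV=(\range\Gamma)\otimes\Real^n=V_1\oplus\cdots\oplus V_m,\qquad
V_a=(\range\Gamma_a)\otimes\Real^n .
\]
In the second equality, inclusion follows from the triangular form, and the
dimensions agree. By a \emph{tuple} we mean a block diagonal matrix
$\bK={\rm diag}(K_1,\ldots,K_q)$ of normalized gains. Put $z[k]=z(kT^+)$ and
$z[0]=z(0)$.

\begin{lemma}\label{lem:map}
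We have $z[k]=M(\bK[k])z[k-1]$, where
\begin{equation}\label{eqn:M}
M(\bK)=\Big(I-\big[(I-e^{-\mu\Gamma})\otimes B\big]\bK\Big)[I\otimes F].
\end{equation}
On $\cV$ this map is block triangular. Its diagonal block $M_a:V_a\to V_a$ is
given by \eqref{eqn:M} with $\Gamma_a$ and the gains of component $a$. For every
choice of these gains,
\begin{equation}\label{eqn:det}
\det M_a=\Delta_a:=\exp\big(T\tr A\cdot\rank\Gamma_a-\mu\tr\Gamma_a\big).
\end{equation}
\end{lemma}

\begin{proof}
Between impulses $\dot z=[I\otimes A]z$. An impulse multiplies $z$ by
$\exp(-\mu[\Gamma\otimes B]\bK)$. Normalization gives
$\bK[\Gamma\otimes B]=\Gamma$, hence
$([\Gamma\otimes B]\bK)^l=[\Gamma^l\otimes B]\bK$ for $l\geq1$. Summing the
exponential series, as is done for a common gain in \cite{tuna23}, yields
\eqref{eqn:M}. The triangular form is inherited from $\Gamma$. For a single
component, $[\Gamma_a\otimes B]\bK$ has its range in $V_a$. Its trace on $V_a$
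is therefore its full trace, which is $\tr\Gamma_a$. This gives \eqref{eqn:det}.
\end{proof}

In Lemmas~\ref{lem:reach}--\ref{lem:equal} we fix a component with
$\Gamma_a\neq0$. We write $V,M,\Delta$ for $V_a,M_a,\Delta_a$, and tuples
contain the gains of this component only. Let $d=\dim V=n\rank\Gamma_a\geq2$. A
\emph{word} of length $|X|=N$ is a product $X=M(\bK_N)\cdots M(\bK_1)$. It is a
word \emph{over} $\cO$ if all its tuples belong to the set $\cO$. Every word is
invertible.

The next proof treats the products of gains and states as free inputs. This
device is familiar from rank-one bilinear systems \cite{evans77}.

\begin{lemma}\label{lem:reach}
For each nonzero $z\in V$ there is a nonzero polynomial $\pi$ on $V$ such that
every $z'$ with $\pi(z')\neq0$ equals $Xz$ for some word $X$ of length $n+2$.
\end{lemma}

\begin{proof}
Let $Q=I-e^{-\mu\Gamma_a}$. By strong connectivity $e^{-\mu\Gamma_a}$ has
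positive entries, and its row sums are at most one. Hence no entry of $Q$
vanishes. (For a one-agent component, use $\Gamma_a>0$.) Also
$\range Q=\range\Gamma_a$, because the entire function $(1-e^{-\mu s})/s$ has no
zero on the spectrum of $\Gamma_a$. One step of the dynamics reads
\begin{equation}\label{eqn:step}
z_j^+=Fz_j-B\sum_iQ_{ji}u_i,\qquad u_i=K_iFz_i .
\end{equation}
Call agent $i$ \emph{free} if $Fz_i\notin\Real B$. A free agent can give $u_i$
any real value with a normalized gain. Note that $FB\notin\Real B$, by
controllability and $n\geq2$.

Suppose some agent $i$ is free, and fix the other gains. For each $j$, at most
one value of $u_i$ puts $Fz_j^+$ in $\Real B$. So we can make all agents free at
the next step. Suppose instead that no agent is free. Then every $z_j^+$ lies in
$\Real B$, and $z^+\neq0$, so some agent is free at the next step. In either
case we can make all agents free after two steps and keep them free afterwards.

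Fix these two steps, and let $u$ list the inputs of the following $n$ steps,
regarded as independent variables. The states in \eqref{eqn:step} are affine in
$u$. We have seen that some $u^*$ keeps all agents free. For each agent and each
of these steps, choose a linear form that vanishes on $B$ but not on the value
of $Fz_i$ under $u^*$. Evaluating these forms along the trajectory and
multiplying gives a polynomial $\pi_0(u)$ with $\pi_0(u^*)\neq0$. Every $u$ with
$\pi_0(u)\neq0$ is realized by normalized gains. The affine map from $u$ to the
final state is onto $V$, since $(F,B)$ is controllable and
$\range Q=\range\Gamma_a$. Choose an affine right inverse $J$ of this map whose
range contains $u^*$, and put $\pi=\pi_0\circ J$.
\end{proof}

\begin{lemma}\label{lem:trans}
{\rm(a)} For all nonzero $z,z'\in V$ there is a word $X$ with $Xz=z'$.

{\rm(b)} There is an $N_0$ with the following property. If $N\geq N_0$ and $E,H$
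are nonzero subspaces of $V$ with $\dim E+\dim H=d$, then $XE\cap H=\{0\}$ for
some word $X$ of length $N$.
\end{lemma}

\begin{proof}
Let $\cS_N$ be the set of words of length $N$, and fix $D\in\cS_1$. Let $Z_N$ be
the Zariski closure of $\cS_ND^{-N}$ in $GL(V)$. It is irreducible, being the
closure of a polynomial image of an affine space. Since
$\cS_ND\subset\cS_{N+1}$, the sets $Z_N$ increase. Their dimensions are bounded,
so $Z_N=Z$ for some $Z$ and all $N\geq N_0$.

The inclusion $D\cS_N\subset\cS_{N+1}$ gives $DZD^{-1}\subset Z$. Equality holds
because both sets are closed, irreducible, and of the same dimension. The
identity
\[
(\cS_ND^{-N})\,D^N(\cS_ND^{-N})D^{-N}=\cS_{2N}D^{-2N}
\]
now gives $ZZ\subset Z$. Comparing dimensions again, $GZ=Z$ for all $G\in Z$. As
$I\in Z$, the set $Z$ is a closed subgroup of $GL(V)$, hence a Lie group. By
Lemma~\ref{lem:reach}, each of its orbits in $V\setminus\{0\}$ contains a dense
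open set. Any two orbits therefore meet, so $Z$ is transitive on
$V\setminus\{0\}$.

(a) Take $\pi$ for $z$ from Lemma~\ref{lem:reach}, and let $N=N_0$. By
transitivity, the regular function $G\mapsto\pi(D^{-N}G^{-1}z')$ does not vanish
identically on $Z$. It is therefore nonzero somewhere on $\cS_ND^{-N}$. This
gives a word $Y$ with $\pi(Y^{-1}z')\neq0$. Then $Y^{-1}z'=Xz$ for some word
$X$, and $YXz=z'$.

(b) We use the dimension count for general translates \cite{kleiman74}. Let
$r=\dim E$, and let $\mathbb{P}$ denote projectivization. By transitivity, the
map
\[
Z\times\mathbb{P}(D^NE)\to\mathbb{P}(V),\qquad(G,[e])\mapsto[Ge],
\]
is a submersion. Since $\mathbb{P}(H)$ has codimension $r$, its preimage is a
manifold of dimension $\dim Z+(r-1)-r<\dim Z$. By Sard's theorem this manifold
does not project onto $Z$. Thus $GD^NE\cap H=\{0\}$ for some $G\in Z$. This
condition says that a determinant, polynomial in $G$, is nonzero. So it also
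holds for some $G\in\cS_ND^{-N}$.
\end{proof}

Let $\rho_1(X)\geq\cdots\geq\rho_d(X)$ be the moduli of the eigenvalues of $X$.
For $1\leq r<d$, we say that $X$ has a \emph{gap at $r$} if
$\rho_r(X)>\rho_{r+1}(X)$. In that case $V=E_r(X)\oplus H_r(X)$, where $E_r(X)$
is the real invariant subspace of the $r$ eigenvalues of largest modulus and
$H_r(X)$ is that of the others. Call a nonempty set $\cO$ of tuples
\emph{mixing} if, for every $r$ and every word $X$ over $\cO$ with a gap at $r$,
there is a word $Y$ over $\cO$ such that
\begin{equation}\label{eqn:swap}
YE_r(X)\cap H_r(X)\neq\{0\}.
\end{equation}
By Lemma~\ref{lem:trans}(a), the set of all tuples is mixing. To bound the gains
we need a criterion for smaller sets.

We will use the exterior power $\Lambda^rX$. Its eigenvalues are the products of
$r$ eigenvalues of $X$ with distinct indices. An $r$-dimensional subspace $E$ is
represented by a decomposable vector $\omega=v_1\wedge\cdots\wedge v_r$. A
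subspace $H$ of codimension $r$ is represented by a decomposable linear form
$\psi$ on $\Lambda^rV$. We have $\psi(\omega)\neq0$ exactly when
$E\cap H=\{0\}$. Two standard facts are needed.
\begin{itemize}
\item[(F1)] Suppose a polynomial is affine in each variable separately, is
nonnegative on an open set, and vanishes at a point of that set. Then it is
identically zero. Indeed, it is harmonic, so the minimum principle applies.
\item[(F2)] Let $\cK$ be a closed, pointed, convex cone with nonempty interior
in a finite-dimensional space. If a linear map sends $\cK\setminus\{0\}$ into
the interior of $\cK$, then its spectral radius is a simple eigenvalue and
exceeds the modulus of every other eigenvalue \cite[Ch.~1]{berman94}.
\end{itemize}
The link between invariant sets of subspaces and spectral gaps is well known in
geometric control; see \cite{sanmartin93}. In our setting (F1) makes it
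available for any convex open set of gains, however thin.

\begin{lemma}\label{lem:mixing}
Let $\cO$ be convex and open in the affine space of tuples. Suppose that for
each $r=1,\ldots,d-1$ there is $\bK\in\cO$ such that $M(\bK)$ has no gap at $r$.
Then $\cO$ is mixing.
\end{lemma}

\begin{proof}
Suppose that a word $X$ over $\cO$ has a gap at $r$, and that \eqref{eqn:swap}
fails for all words $Y$ over $\cO$. We show that $M(\bK)$ then has a gap at $r$
for every $\bK\in\cO$, contrary to the hypothesis. Write $\hat Y=\Lambda^rY$.

Replacing $X$ by an even power, we may assume that $N=|X|\geq N_0$ and that $X$
has positive determinant on $E_r(X)$. Let $\omega_0$ and $\psi_0$ be of unit
norm, represent $E_r(X)$ and $H_r(X)$, and satisfy $\psi_0(\omega_0)>0$. On the
words over $\cO$ of length $lN$, the number $\psi_0(\hat Y\omega_0)$ never
vanishes, and it is positive at $Y=X^l$. As $\cO^{lN}$ is connected, it is
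positive for all of them.

Let $\Psi$ be the closure of the set of forms $\psi_0\hat Y/\|\psi_0\hat Y\|$,
where $Y$ is the identity or a word over $\cO$ whose length is a multiple of
$N$. This is a compact set of decomposable unit forms. Define
\[
\Omega=\{\omega\ \text{decomposable}:\ \|\omega\|=1,\
\psi(\omega)\geq0\ \text{for all}\ \psi\in\Psi\}.
\]
The set $\Omega$ is compact and contains $\omega_0$. We claim that
\begin{equation}\label{eqn:positive}
\psi(\hat Y\omega)>0\quad\text{for all $\psi\in\Psi$, $\omega\in\Omega$, and
words $Y$ over $\cO$ of length $N$.}
\end{equation}
The weak inequality holds because $\psi\hat Y$ is a positive multiple of a
member of $\Psi$. Now give each normalized gain $n-1$ affine coordinates. By
\eqref{eqn:M}, each coordinate enters $Y$ affinely, with a coefficient of rank
at most one. Hence every minor of $Y$, and with it $\psi(\hat Y\omega)$, is
affine in each coordinate separately. By Lemma~\ref{lem:trans}(b) this
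polynomial is not identically zero. So (F1) gives \eqref{eqn:positive}.

Fix $\bK\in\cO$ and put $L=\Lambda^r(M(\bK)^N)$. Let $\cK$ be the convex cone
generated by $\Omega$. It is closed and pointed, since the form $\psi_0L$ is
positive on the compact set $\Omega$. Take $\omega\in\Omega$ and write
$L\omega=v_1\wedge\cdots\wedge v_r$. By \eqref{eqn:positive} and the compactness
of $\Psi$, all decomposable vectors near $L\omega$ lie in $\cK$.

If $L\omega$ were not interior to $\cK$, some nonzero linear form $f$ would be
nonnegative on $\cK$ and zero at $L\omega$. The polynomial
$f(y_1\wedge\cdots\wedge y_r)$ would then be nonnegative near
$(v_1,\ldots,v_r)$ and zero at that point. By (F1) it would vanish identically,
which forces $f=0$. Hence $L$ maps $\Omega$, and therefore
$\cK\setminus\{0\}$, into the interior of $\cK$. By (F2), $L$ has a simple,
strictly dominant eigenvalue. This means that $M(\bK)$ has a gap at $r$.
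\end{proof}

The next lemma is the exchange argument of \cite{bochi05,bochi15}, in the form
we need.

\begin{lemma}\label{lem:equal}
If $\cO$ is mixing, then the infimum of $\rho_1(X)^{1/|X|}$ over the words $X$
over $\cO$ equals $\Delta^{1/d}$.
\end{lemma}

\begin{proof}
Define
\[
\ell_i(X)=\frac{\ln(\rho_1(X)\cdots\rho_i(X))}{|X|}-\frac id\ln\Delta,\qquad
\Sigma(X)=\sum_{i=1}^{d-1}\ell_i(X).
\]
Since $\det X=\Delta^{|X|}$, every $\ell_i(X)$ is nonnegative. It suffices to
prove that the infimum $\Sigma_*$ of $\Sigma$ over the words over $\cO$ is zero.

Take such a word with $\Sigma(X)>0$, and choose $r$ to maximize
$\eta=|X|^{-1}\ln(\rho_r(X)/\rho_{r+1}(X))$. Each number
$|X|^{-1}\ln\rho_i(X)$ is within $d\eta$ of their mean $d^{-1}\ln\Delta$. Thus
$\Sigma(X)\leq d^3\eta$, and in particular $X$ has a gap at $r$. Choose $Y$ as
in \eqref{eqn:swap} and put $X_l=X^lYX^l$. We have
$\|\Lambda^iX_l\|\leq\|(\Lambda^iX)^l\|^2\|\Lambda^iY\|$, so the spectral radius
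formula gives
\[
\limsup_{l\to\infty}\ell_i(X_l)\leq\ell_i(X)\qquad\text{for all }i.
\]
For $i=r$ we can do better. Write $\Lambda^rX=\alpha\Pi+R$, where $\Pi$ is the
rank-one spectral projection of the dominant eigenvalue $\alpha$. Then
$\Pi R=R\Pi=0$, and $R$ has spectral radius $|\alpha|e^{-\eta|X|}$.
Condition~\eqref{eqn:swap} says that $\Pi(\Lambda^rY)\Pi=0$. The term with
$\alpha^{2l}$ is therefore absent from
\[
\Lambda^rX_l=(\alpha^l\Pi+R^l)(\Lambda^rY)(\alpha^l\Pi+R^l).
\]
It follows that $\limsup_l\|\Lambda^rX_l\|^{1/l}\leq|\alpha|^2e^{-\eta|X|}$. As
$|X_l|=2l|X|+|Y|$, we get $\limsup_l\ell_r(X_l)\leq\ell_r(X)-\eta/2$. Therefore
\[
\Sigma_*\leq\Big(1-\frac1{2d^3}\Big)\Sigma(X).
\]
This also holds when $\Sigma(X)=0$. Taking the infimum over $X$ gives
$\Sigma_*=0$.
\end{proof}

We now return to the whole network and fix the terms used in the theorems.

\begin{definition}
Under a given schedule, the network~\eqref{eqn:net} is \emph{synchronous} if
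$x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. It has \emph{rate}
$\beta$ if there is a constant $c$ such that every solution satisfies
\[
\max_{i,j}\|x_i(t)-x_j(t)\|\leq ce^{-\beta t}\max_{i,j}\|x_i(0)-x_j(0)\|,
\qquad t\geq0.
\]
\end{definition}

\section{Main result}

We first look at tuples in which all agents use the same normalized gain $K$.
Then
\[
M(\bK)=I\otimes F-(I-e^{-\mu\Gamma})\otimes BKF.
\]
Triangularize $\Gamma_a$ on its range. The characteristic polynomial of $M_a$ is
seen to be the product of the polynomials
\begin{equation}\label{eqn:cw}
c_w(s)=\det\big(sI-F+(1-w)BKF\big)=(1-w)c_0(s)+wp(s)
\end{equation}
over $w=e^{-\mu\lambda}$, where $\lambda$ runs through the nonzero eigenvalues
of $\Gamma_a$. The second equality holds because $BKF$ has rank one, which makes
the determinant affine in $w$. Set
\[
\kappa=\|\C^{-1}\|\,\|F^{-1}\|\,(2\|F\|)^n ,
\]
a constant that depends only on $A$, $B$, and $T$. The next lemma says that
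common gains of bounded size can close each gap.

\begin{lemma}\label{lem:segment}
Suppose $\Gamma_a\neq0$ has real eigenvalues. Then there is a line segment of
normalized gains, all of norm at most $\kappa/(1-e^{-\mu\bar\lambda})$, with the
following property. For each $1\leq r<\dim V_a$, some gain on the segment, when
used by all agents of the component, makes $M_a$ have no gap at $r$.
\end{lemma}

\begin{proof}
The numbers $w$ of this block lie in $(0,1)$. Let $w_*$ be the smallest, so that
$w_*\leq e^{-\mu\bar\lambda}$. For a real monic polynomial $c$ of degree $n$
with $c(0)=w_*p(0)$, put
\begin{equation}\label{eqn:Kc}
K_c=\frac{e_n^\top\C^{-1}c(F)F^{-1}}{1-w_*}.
\end{equation}
By Ackermann's formula, $F-(1-w_*)BK_cF$ has characteristic polynomial $c$.
Comparing determinants gives $1-(1-w_*)K_cB=w_*$, so $K_c$ is normalized. For
this gain, \eqref{eqn:cw} becomes
\[
c_w=(1-\theta)c+\theta p,\qquad\theta=\frac{w-w_*}{1-w_*}\in[0,1).
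\]

We use two choices of $c$. The first is $c^{(0)}(s)=s^n+w_*p(0)$, whose roots
all have the same modulus. For the second, let $\varrho>0$ and $\bar\varrho$ be
the least and greatest moduli of the roots of $p$.

If $p$ has a real root $s_0$ of modulus $\varrho$, write $p=(s-s_0)\tilde p$ and
take $c^{(1)}=(s-w_*s_0)\tilde p$. Then $c_w=(s-ws_0)\tilde p$.

Otherwise write $p=p_2\tilde p$, where $p_2$ is a real monic quadratic with
conjugate roots of modulus $\varrho$, and take
$c^{(1)}=(s-\varrho)(s-w_*\varrho)\tilde p$. The real monic quadratics with both
roots in $|s|\leq\varrho$ form a convex set, namely the stability triangle. So
both roots of $c_w/\tilde p$ have modulus at most $\varrho$. Their product is
$w\varrho^2$, so both have modulus at least $w\varrho$.

In both cases, under the gain $K_{c^{(1)}}$ all eigenvalues of $M_a$ have moduli
in $[w_*\varrho,\bar\varrho]$. Both ends of this interval are attained by roots
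of $c^{(1)}$; in the first case this uses $n\geq2$.

Let $c^{(\tau)}=(1-\tau)c^{(0)}+\tau c^{(1)}$ for $\tau\in[0,1]$. The gains
$K_{c^{(\tau)}}$ form a segment. Suppose $M_a$ had a gap at $r$ for every
$\tau$. The circle of radius $\sqrt{\rho_r(M_a)\rho_{r+1}(M_a)}$ would vary
continuously and never meet an eigenvalue of $M_a$. The roots of $c^{(\tau)}$
are among these eigenvalues, so the number of them outside the circle would be
constant. But this number is $0$ or $n$ at $\tau=0$, and lies strictly between
$0$ and $n$ at $\tau=1$. So the gap closes for some $\tau$.

Finally, the roots of $c^{(0)}$ and $c^{(1)}$ have moduli at most
$\bar\varrho\leq\|F\|$. Thus $\|c^{(\tau)}(F)\|\leq(2\|F\|)^n$ at $\tau=0,1$,
and by convexity for all $\tau$. The norm bound follows from \eqref{eqn:Kc}.
\end{proof}

\begin{remark}\label{rem:common}
Common gains alone cannot remove $\lambda_2$ from the problem. Suppose $K_i[k]$
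does not depend on $i$, and let $\Gamma v=\lambda_2v$ with $v\neq0$. Every
$M(\bK[k])$ leaves $v\otimes\Complex^n$ invariant and has determinant
$e^{T\tr A-\mu\lambda_2}$ there. Hence such a schedule can synchronize only if
$\mu\,{\rm Re}(\lambda_2)>T\tr A$.
\end{remark}

With agent-dependent gains, $\bar\lambda$ takes the place of
${\rm Re}(\lambda_2)$.

\begin{theorem}\label{thm:main}
Consider the network~\eqref{eqn:net} under the standing assumptions, with
$\bar\lambda$ as in \eqref{eqn:mean}.
\begin{itemize}
\item[\rm(a)] A schedule that makes the network synchronous exists if and only
if
\begin{equation}\label{eqn:threshold}
\mu>\frac{T\tr A}{\bar\lambda}.
\end{equation}
\item[\rm(b)] Let $\beta_*=(\mu\bar\lambda-T\tr A)/(nT)$. Every rate
$\beta<\beta_*$ is achieved by a periodic schedule. No schedule achieves a rate
$\beta>\beta_*$.
\item[\rm(c)] Suppose the eigenvalues of $\Gamma$ are real, and let
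$\varepsilon>0$. Then the periodic schedule in {\rm(b)} can be chosen so that,
at each impulse, the gains in each strongly connected component all lie within
$\varepsilon$ of one normalized gain of norm at most
$\kappa/(1-e^{-\mu\bar\lambda})$.
\end{itemize}
\end{theorem}

In particular, if $\tr A\leq0$ then every $\mu>0$ will do, even when the agents
are exponentially unstable. A connected undirected graph has real spectrum and a
single component, so in (c) all agents use nearly the same gain. For the chain
of Section~\ref{sec:intro} we have $\tr A=g$ and $\bar\lambda=2$ for every $q$,
which gives the claims made there.

Before proving Theorem~\ref{thm:main}, we use \eqref{eqn:cw} to determine how
far \eqref{eqn:tuna} can be improved without changing the gain.

\begin{theorem}\label{thm:deadbeat}
Under the standing assumptions, let $K_i[k]=K_{\rm db}$ for all $i$ and $k$. The
network is synchronous if
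\[
\mu\,{\rm Re}(\lambda_2)>\vartheta:=\ln\max_{|s|=1}|p(s)-s^n| .
\]
Moreover $\vartheta\leq\vartheta_0$. If $\vartheta>0$, then for every $\mu>0$
there is a strongly connected graph with $\mu\,{\rm Re}(\lambda_2)=\vartheta$ on
which the network is not synchronous.
\end{theorem}

\begin{proof}
Here $c_0(s)=s^n$, so $c_w(s)=s^n+w(p(s)-s^n)$. For $|w|<e^{-\vartheta}$,
Rouch\'e's theorem puts all roots of $c_w$ in the open unit disc. This proves
the first claim.

Let $K=K_{\rm db}$ and $D=(I-BK)F$. Since $F=D+BKF$ and $D^n=0$,
\[
p(s)=s^n\big(1-KF(sI-D)^{-1}B\big),\qquad
(sI-D)^{-1}=\sum_{k=0}^{n-1}s^{-k-1}D^k .
\]
Together with $\|B\|\,\|KF\|=\|BKF\|$, this gives $\vartheta\leq\vartheta_0$.

Let the maximum that defines $\vartheta$ be attained at $s_0$. Then
$c_w(s_0)=0$ for $w=-s_0^n/(p(s_0)-s_0^n)$, and we can write
$w=e^{-\vartheta-{\rm i}\phi}$ with $|\phi|\leq\pi$. Consider a ring of $q\geq3$
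agents with weight $\gamma_+$ in one direction and $\gamma_-$ in the other. Its
nonzero Laplacian eigenvalues of least real part are
\[
(\gamma_++\gamma_-)\Big(1-\cos\frac{2\pi}q\Big)
\pm{\rm i}(\gamma_+-\gamma_-)\sin\frac{2\pi}q .
\]
If $\vartheta\cot(\pi/q)\geq\pi$, we can choose $\gamma_\pm\geq0$ so that these
equal $(\vartheta\pm{\rm i}\phi)/\mu$. Then $M(\bK)$ has on $\cV$ the eigenvalue
$s_0$, which has modulus one.
\end{proof}

For lossless tanks ($g=0$), the example of \cite{tuna23}, one finds
$K_{\rm db}=[1\ \ \cot T]$ and
\[
\vartheta=\ln(1+2|\cos T|),\qquad
\vartheta_0=\ln\frac{1+|\sin T|}{\sin^2T}.
\]
The first constant never exceeds $\ln3$, while the second is unbounded in $T$.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each block $\Gamma_a\neq0$, let $d_a=n\rank\Gamma_a$. By \eqref{eqn:mean}
and \eqref{eqn:det},
\begin{equation}\label{eqn:max}
\max_a\Delta_a^{1/d_a}=e^{-\beta_*T}.
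\end{equation}

\emph{Necessity.} Take any schedule. The map $z[0]\mapsto z[k]$ on $\cV$ is
block triangular, and its $a$th diagonal block has determinant $\Delta_a^k$. By
\eqref{eqn:max} its spectral radius, and hence its norm, is at least
$e^{-\beta_*kT}$. This excludes every rate above $\beta_*$. If the network is
synchronous, these maps tend to zero pointwise, and so in norm. Then
$\beta_*>0$, which is \eqref{eqn:threshold}.

\emph{Sufficiency.} Let $\beta<\beta_*$. For each block $\Gamma_a\neq0$, let
$\cO_a$ be the set of all tuples of that component. It is mixing by
Lemma~\ref{lem:trans}(a). By Lemma~\ref{lem:equal} and \eqref{eqn:max}, there is
a word $X_a$ over $\cO_a$ with
\[
\rho_1(X_a)<e^{-\beta T|X_a|}.
\]
Let the agents of component $a$ repeat the tuples of $X_a$ periodically. These
choices do not conflict, because the components are disjoint. If $\Gamma_1=0$,
the first component is a single agent with $z_1=0$. Its gain has no effect, and
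we let it copy any other agent.

Let $N$ be a common multiple of the lengths $|X_a|$. The schedule has period
$N$. The map $z[0]\mapsto z[N]$ is block triangular with diagonal blocks
$X_a^{N/|X_a|}$, so its spectral radius is less than $e^{-\beta TN}$. The growth
of $z$ within one period of the schedule is bounded. Hence the network has rate
$\beta$, which completes (b). Under \eqref{eqn:threshold} we may take
$0<\beta<\beta_*$, which completes (a).

\emph{Bounded gains.} Suppose $\Gamma$ has real eigenvalues. Then so does every
$\Gamma_a$. This time let $\cO_a$ consist of the tuples for which some $K$ on
the segment of Lemma~\ref{lem:segment} satisfies $\|K_i-K\|<\varepsilon$ for all
agents $i$ of the component. This set is convex and open in the affine space of
tuples. By Lemmas~\ref{lem:segment} and~\ref{lem:mixing} it is mixing. The
sufficiency argument, run with these sets, proves (c).
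\end{proof}

\section{Conclusion}

For controllable single-input agents of order at least two on a fixed graph with
a spanning tree, we found exactly which coupling strengths allow synchronization
by normalized gains that may vary with the agent and the impulse. The only
obstruction is that the disagreement volume of each strongly connected component
must shrink. When $\tr A>0$, the threshold lies below that of every common gain
by a factor of at least $\bar\lambda/{\rm Re}(\lambda_2)$, which is of order
$q^2$ for a chain. On undirected graphs, arbitrarily small differences between
the agents' gains suffice to obtain this factor.

The proof establishes existence. It uses full knowledge of the graph, and it
does not bound the period of the schedule, the size of the transient, or the
sensitivity to modeling errors. How these quantities depend on $q$ and
$\varepsilon$ remains open. We also do not know whether a bound on the gains
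like that of Theorem~\ref{thm:main}(c) holds when the Laplacian has nonreal
eigenvalues.

\end{document}
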